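# The Other Half of Uniform Convergence: Learning with an Infinite Loss and No Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pattern recognition problems are considered in which errors inside a certainty region have an infinite cost, or an arbitrary cost subject to no moment condition. No tolerance is granted for these errors. When the distribution outside the region is given, the smallest asymptotic excess risk that a learning rule can guarantee is determined exactly. It is the limit of a one-sided uniform deviation, taken in the direction *opposite* to the one that governs Empirical Risk Minimization (ERM). When the distribution is wholly unknown, any positive excess risk is attained almost surely for every class of finite VC dimension, although every rule that selects from the class may fail.

## 1 Introduction

In some classification problems certain errors are unacceptable. Muselli and Ruffino [1] model this by assigning an infinite loss to misclassifications in a *certainty region* $C$. Since the smallest violation then makes the risk infinite, they switch the infinite loss off whenever the violated set has measure below a tolerance $\tau>0$. For the modified loss they extend Vapnik's key theorem [2]: ERM is strictly consistent if and only if the risk does not exceed the empirical risk, uniformly and in the limit.

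This leaves the problem that motivated the model unanswered. *Can any rule learn with the original infinite loss, and what risk can it reach?* Such a rule must, from some sample size on, err in $C$ with probability exactly zero.

The closest results avoid this requirement. Reliable agnostic learning [3] and Neyman–Pearson classification [4] allow a positive rate of the protected error. Gruffaz et al. [5] reduce this rate below the reciprocal of the sample size under extreme value assumptions, but not to zero. Perfect selective classification [6] makes no errors, but assumes a correct classifier in the class. Realizability is also assumed in the recent study of unbounded metric losses in [7], while uniform bounds for unbounded losses such as [8] need moment conditions on the class.

Here the question is answered for arbitrary classes and costs. The answer is simplest when each input has one protected label. If the distribution of the unprotected examples is known, the optimal excess risk is

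$$\lim_{l\to\infty}\ \sup_\alpha\ \big(\text{empirical risk of }\alpha-\text{risk of }\alpha\big),$$

where both risks count only unprotected examples (Theorem 1). Thus the half of uniform convergence that is irrelevant to the key theorem decides whether *any* rule works. For integrable costs there is no such obstruction, since Stone's rules [9] reach the Bayes risk under every distribution. Theorem 2 gives a rule that needs no knowledge of the distribution.

## 2 The framework for problems with a certainty region

Let $D\subset\mathbb R^d$ and $C\subset D\times\{-1,+1\}$ be nonempty Borel sets. We assume that $C$ contains at most one label for each input. Let $D_1$ be the set of inputs that have a label in $C$, and let $D_0=D\setminus D_1$. By exchanging the names of the labels where necessary, we may take $C=D_1\times\{+1\}$.

An example is a triple $z=(x,y,w)\in Z=D\times\{-1,+1\}\times[0,\infty]$ with distribution $F$. It is *protected* if $(x,y)\in C$. The cost $w$ is arbitrary for protected examples and equals $1$ for the others. The risk of a classifier is

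$$R(\varphi)=\int w\,\mathbf 1\{\varphi(x)\ne y\}\,dF,\qquad \infty\cdot0=0 .$$

Taking $w=\infty$ on $C$ gives the loss $Q'$ of [1].

For $H\subset D_1$ write $H^c=D_1\setminus H$ and

$$\nu(H)=F\{x\in H,\ y=-1\},\qquad \pi(H)=\int w\,\mathbf 1\{x\in H,\ y=+1\}\,dF .$$

The empirical versions on $n$ i.i.d. examples are $\nu_n$ and $\pi_n$. If $H=\{x\in D_1:\varphi(x)=+1\}$, then

$$R(\varphi)=R_0(\varphi)+\nu(H)+\pi(H^c),\tag{1}$$

where $R_0(\varphi)=F\{x\in D_0,\ \varphi(x)\neq y\}$. Denote by $R_0^*$ the minimum of $R_0$ over all classifiers.

Let $\Gamma=\{\varphi(\cdot,\alpha):\alpha\in\Lambda\}$ be a class of classifiers, with corresponding sets $H_\alpha\subset D_1$, and let $R^*=\inf_\alpha R(\alpha)$. We suppose that $H_\alpha=D_1$ for some $\alpha$, so that $R^*\le1$. This can be arranged by adding one classifier.

The set $\Lambda$ is a standard Borel space and $\varphi$ is jointly Borel. Unions and infima over Borel sets of parameters are then universally measurable, and all measures are understood to be completed. A *rule* is a sequence of classifiers $\hat\varphi_l$, jointly universally measurable in the input, the first $l$ examples and possibly an independent random seed. It need not take values in $\Gamma$. We write $\hat H_l=\{x\in D_1:\hat\varphi_l(x)=+1\}$.

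**Definition 1.** *For $\beta\ge0$, a rule is* $\beta$-consistent *at $F$ if $\mathbf P\{R(\hat\varphi_l)>R^*+\beta\}\to0$.*

Put $e(\alpha)=\nu(H_\alpha)+R_0(\alpha)-R_0^*\in[0,1]$, so that

$$R(\alpha)=R_0^*+e(\alpha)+\pi(H_\alpha^c).\tag{2}$$

With $\nu_l'$ an independent copy of $\nu_l$, define

$$\Delta=\lim_{l\to\infty}\sup_\alpha\big(\nu_l(H_\alpha)-e(\alpha)\big),\qquad 
\Delta_s=\lim_{l\to\infty}\sup_\alpha\big(\nu_l(H_\alpha)-\nu'_l(H_\alpha)\big).\tag{3}$$

Both limits exist almost surely and are constant. Indeed, $l$ times the expected supremum is subadditive, and the bounded differences inequality gives summable deviation probabilities. Both depend only on the restriction $F_0$ of $F$ to unprotected examples.

Suppose that $D_0=\emptyset$. Then $\Delta=0$ means $\sup_\alpha(\nu_l-\nu)(H_\alpha)\to0$, whereas Vapnik's condition for these examples is $\sup_\alpha(\nu-\nu_l)(H_\alpha)\to0$. Neither implies the other. For nonzero atomless $\nu$, the cofinite sets satisfy only the first, and the finite sets together with $D$ satisfy only the second.

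## 3 An exact formula for the attainable risk

Five lemmas are needed. The first is a tool for both bounds. The next three construct the rule, and the last constructs unfavourable distributions.

Let $(G_\alpha)$ be a nonempty Borel-parametrized family of subsets of $Z$, and put $E_m=\bigcup_\alpha G_\alpha^m$. Call a Borel set $A$ *almost covered* if $F^m(A^m\setminus E_m)=0$ for every $m$. For almost every finite sample, the examples that fall in such a set lie in a single $G_\alpha$. This is a one-sided form of the almost shattered sets of Vapnik and Chervonenkis [10] and Talagrand [11], and the next lemma is in the spirit of their structure theorems.

**Lemma 1.** *For every Borel $v:Z\to[0,\infty]$ there is an almost covered set $A$ such that, almost surely,*

$$c_n:=\min_\alpha\frac1n\sum_{i\le n}v(z_i)\mathbf 1\{z_i\notin G_\alpha\}\longrightarrow\int_{Z\setminus A}v\,dF .$$

*Proof.* Let $c$ be the infimum of the integral over almost covered sets. The strong law, applied along a minimizing sequence of sets, gives $\limsup c_n\le c$ almost surely.

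Let $\mathcal A$ be a countable algebra that generates the Borel sets and contains $\{v>q\}$ for every rational $q$. Almost surely, the frequency of each member of $\mathcal A$ tends to its probability. By the strong law for bounded U-statistics, the following also holds almost surely. For every $m$ and every box $B=B_1\times\dots\times B_m$ with sides in $\mathcal A$, the proportion of tuples $(z_{i_1},\dots,z_{i_m})$ with distinct indices at most $n$ that lie in $B\cap E_m$ tends to $F^m(B\cap E_m)$. Fix a sample sequence with these three properties.

Let $\alpha_n$ attain $c_n$, and put $\lambda_n(B)=\frac1n\#\{i\le n:z_i\in B\cap G_{\alpha_n}\}$. Pass to a subsequence along which $c_n$ tends to its lower limit and $\lambda_n$ converges on $\mathcal A$. The limit $\lambda$ is additive and bounded by $F$. It therefore extends to a measure with a density $f\le1$ with respect to $F$.

Every $m$-tuple from $G_{\alpha_n}$ lies in $E_m$, and tuples with a repeated index have proportion $O(1/n)$. Hence

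$$\lambda^m(B)\le F^m(B\cap E_m)$$

for every box. This extends to finite disjoint unions of boxes and, by the monotone class theorem, to all Borel sets. Thus $\lambda^m(Z^m\setminus E_m)=0$, so $A=\{f>0\}$ is almost covered.

For every $\mathcal A$-simple function $0\le s\le v$ we have

$$\liminf c_n\ge\int s(1-f)\,dF\ge\int_{Z\setminus A}s\,dF .$$

Letting $s\uparrow v$ gives $c\ge\limsup c_n\ge\liminf c_n\ge\int_{Z\setminus A}v\,dF\ge c$. So $c_n\to c$ almost surely, and the infimum $c$ is attained. □

For a Borel set $\Lambda'\subset\Lambda$ put $c_n(\Lambda')=\inf_{\alpha\in\Lambda'}\pi_n(H_\alpha^c)$, with $\inf\emptyset=\infty$. Each empirical minimizer may have infinite risk. The *union* of the near-minimizers, however, does not overfit the protected examples, whatever the class.

**Lemma 2.** *Almost surely, $c_n(\Lambda')$ tends to a constant $c(\Lambda')\le\inf_{\Lambda'}\pi(H_\alpha^c)$. If $t>c(\Lambda')$ and*

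$$U_n=\bigcup\{H_\alpha:\alpha\in\Lambda',\ \pi_n(H_\alpha^c)<t\},$$

*then almost surely $\pi(U_n^c)\le c(\Lambda')$ for all large $n$.*

*Proof.* We may assume $\Lambda'\ne\emptyset$. Apply Lemma 1 with $G_\alpha=\{z:x\in H_\alpha\}$ and $v=w\mathbf 1\{(x,y)\in C\}$. It gives convergence to $c(\Lambda')=\int_{Z\setminus A}v\,dF$. The bound on this constant follows from the strong law for each fixed $\alpha$.

By Fubini's theorem, almost surely the following holds for every $n$: for $F$-almost every $z\in A$, some $G_\alpha$ contains $z$ together with all $z_i\in A$, $i\le n$. Such an $\alpha$ satisfies

$$\pi_n(H_\alpha^c)\le\frac1n\sum_{i\le n}v(z_i)\mathbf 1\{z_i\notin A\}.$$

The right side does not depend on $z$ and is eventually smaller than $t$. From then on $x\in U_n$ for almost every $z\in A$, and so $\pi(U_n^c)\le\int_{Z\setminus A}v\,dF$. □

This union may have a large $\nu$-measure. We thin it by slightly *rewarding* errors on a fixed number of unprotected examples. The counting argument is related to the potential method of Goel et al. [12] and to hypergraph containers [13].

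Split the examples, by their index modulo four, into independent sequences $(z_i)$, $(z_i')$, $(z_i'')$, $(z_i''')$. Empirical measures carry the corresponding primes, and $n=\lfloor l/4\rfloor$. Fix $\eta=1/K$ for an integer $K\ge2$. Given $\Lambda'$ and $M\ge1$, put $\kappa=\eta/M$ and define, for $0\le m\le M$,

$$k_m(\alpha)=\#\{i\le m:\ y_i'=-1,\ x_i'\in H_\alpha\},\qquad J_{m,n}(\alpha)=\pi_n(H_\alpha^c)-\kappa k_m(\alpha),$$

$$j_{m,n}=\inf_{\alpha\in\Lambda'}J_{m,n}(\alpha),\qquad 
W_{m,n}=\bigcup\{H_\alpha:\alpha\in\Lambda',\ J_{m,n}(\alpha)<j_{m,n}+\eta\kappa\}.\tag{4}$$

**Lemma 3.** *Suppose that $c(\Lambda')<\infty$.*

1. *Almost surely, $\pi(W_{m,n}^c)\le c(\Lambda')+\eta$ for all $m<M$ and all large $n$.*
2. *With probability at least $1-\exp(-\eta^2M/2)$, some $m<M$ satisfies*
$$\limsup_{n\to\infty}\nu(W_{m,n})\le\sup_{\alpha\in\Lambda'}\nu'_M(H_\alpha)+2\eta .$$

*Proof.* Condition on $z_1',\dots,z_M'$ and let $\Lambda'_{m,k}=\{\alpha\in\Lambda':k_m(\alpha)=k\}$. By Lemma 2, almost surely

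$$j_{m,n}\to j_m:=\min_{0\le k\le m}\big(c(\Lambda'_{m,k})-\kappa k\big).$$

These limits are finite and nonincreasing in $m$, with $j_0=c(\Lambda')$. Let $k$ attain the minimum. Then $c(\Lambda'_{m,k})=j_m+\kappa k\le c(\Lambda')+\eta$. For large $n$, every $\alpha\in\Lambda'_{m,k}$ with $\pi_n(H_\alpha^c)<c(\Lambda'_{m,k})+\eta\kappa/2$ satisfies

$$J_{m,n}(\alpha)<j_m+\eta\kappa/2<j_{m,n}+\eta\kappa .$$

Hence $W_{m,n}$ contains the corresponding union $U_n$ of Lemma 2 for $\Lambda'_{m,k}$. This proves statement 1.

Now remove the conditioning. Let $W_m$ be the set of points that belong to $W_{m,n}$ for infinitely many $n$, and put

$$I_m=\mathbf 1\{y'_{m+1}=-1,\ x'_{m+1}\in W_m\}.$$

If $I_m=1$, then for infinitely many $n$ some $\alpha$ admitted in (4) collects the reward of $z'_{m+1}$. For those $n$ we have $j_{m+1,n}<j_{m,n}+\eta\kappa-\kappa$. Consequently, in every case,

$$j_{m+1}\le j_m-(1-\eta)\kappa I_m .$$

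On the other hand, $j_M\ge j_0-\kappa\sup_{\Lambda'}k_M$. Summing over $m$ gives $(1-\eta)\sum_{m<M}I_m\le\sup_{\Lambda'}k_M$, and therefore

$$\frac1M\sum_{m<M}I_m\le\sup_{\alpha\in\Lambda'}\nu'_M(H_\alpha)+\eta .$$

Given the whole sequence $(z_i)$ and $z_1',\dots,z_m'$, the conditional mean of $I_m$ is $\nu(W_m)$. By Azuma's inequality, $\sum_{m<M}(\nu(W_m)-I_m)\le\eta M$ with the stated probability. Finally, $\limsup_n\nu(W_{m,n})\le\nu(W_m)$ by Fatou's lemma. □

Each of these sets becomes safe only after an unknown time. The rule must therefore eventually confine itself to finitely many of them, as follows.

Let $a$ range over the grid $\{\eta,2\eta,\dots,1+\eta\}$. Suppose we are given statistics $t_n$ and Borel sets $\Lambda_{a,M}\subset\Lambda$, which may depend in a Borel way on $z''_1,\dots,z''_M$. List the triples $(a,M,m)$ with $m<M$ in a fixed order with $M$ nondecreasing. To each triple attach the set $W_{m,n}$ built from $\Lambda'=\Lambda_{a,M}$ and $M$, and the score

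$$c_n(\Lambda_{a,M})+\nu'''_n(W_{m,n}).$$

Let $\hat H_l$ be the set attached to the first triple with $M\le n$ and score at most $t_n$. If there is none, let $\hat H_l=D_1$.

**Lemma 4.** *Suppose that $t_n$ tends almost surely to a finite constant $t$. Suppose also that for some $a$, almost surely for all large $M$, the set $\Lambda_{a,M}$ is nonempty and*

$$c(\Lambda_{a,M})+\sup_{\alpha\in\Lambda_{a,M}}\nu'_M(H_\alpha)\le t-3\eta .\tag{5}$$

*Then $\limsup_l\big(\nu(\hat H_l)+\pi(\hat H_l^c)\big)\le t+\eta$ almost surely.*

*Proof.* Condition on $(z_i'')$. For every triple, $W_{m,n}$ is independent of $(z_i''')$. Hoeffding's inequality and the Borel–Cantelli lemma thus give $\nu_n'''(W_{m,n})-\nu(W_{m,n})\to0$ almost surely.

The exceptional probabilities in Lemma 3 are summable in $M$. By (5), almost surely some triple has scores with upper limit at most $t-\eta$. For all large $n$, the rule therefore chooses this triple or one of its finitely many predecessors.

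Among these, a triple with $c(\Lambda_{a,M})=\infty$ is chosen only finitely often, since its score tends to infinity. For each of the others, statement 1 of Lemma 3 shows that $\nu(W_{m,n})+\pi(W_{m,n}^c)$ is eventually at most its score plus $\eta+o(1)$. The chosen score is at most $t_n$. □

For the lower bound, fix $F_0$ with total mass $1-q<1$. Let $\mathcal F$ be the set of distributions whose unprotected part is $F_0$. Let $\mathcal F_\infty$ consist of those with $w=\infty$ on $C$, and $\mathcal F_{\rm fin}$ of those with $w<\infty$ almost surely. Call $F\in\mathcal F$ *elementary with support $S$* if its protected part consists of finitely many atoms whose inputs form the set $S$. The next lemma is a diagonal argument of the kind used for slow rates of convergence [14, Ch. 7].

**Lemma 5.** *Fix a rule, let $\mathcal G$ be $\mathcal F_\infty$ or $\mathcal F_{\rm fin}$, and let $\mathcal S$ be a nonempty collection of nonempty finite subsets of $D_1$. Suppose that for every elementary $F\in\mathcal G$ with support $S\in\mathcal S$ and every $\delta>0$, there are arbitrarily large $l$ for which some $S'\in\mathcal S$ satisfies*

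$$S'\supset S,\qquad\mathbf P_F\{S'\subset\hat H_l\}<\delta .$$

*Then for some $F\in\mathcal G$, $R(\hat\varphi_l)\to\infty$ in probability along a subsequence. If $\mathcal G=\mathcal F_\infty$, then $\mathbf P\{R(\hat\varphi_l)=\infty\}\to1$ along it.*

*Proof.* Start with an elementary $F_1\in\mathcal G$ with support $S_1\in\mathcal S$, and $l_0=0$. Given $F_k$ and $S_k$, apply the hypothesis with $\delta=1/k$ to obtain $l_k>l_{k-1}$ and $S_{k+1}$. Put $p_k=2^{-k-1}/l_k$ and

$$F_{k+1}=(1-p_k)F_k+p_k\tilde F_k .$$

Here $\tilde F_k\in\mathcal G$ has a protected atom of mass $q/|S_{k+1}|$ at each point of $S_{k+1}$. Its cost is $\infty$ or $2k|S_{k+1}|/(qp_k)$, according to $\mathcal G$.

The $F_k$ converge in total variation to some $F\in\mathcal G$. The laws of $l_k$ examples under $F$ and $F_k$ differ by at most $l_k\sum_{j\ge k}p_j\le2^{-k}$. Hence

$$\mathbf P_F\{S_{k+1}\subset\hat H_{l_k}\}\le1/k+2^{-k}.$$

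Since $\prod_j(1-p_j)\ge1/2$, we have $F\ge p_k\tilde F_k/2$. Missing a point of $S_{k+1}$ thus gives risk at least $k$, and infinite risk if $\mathcal G=\mathcal F_\infty$. □

We can now prove the main result.

**Theorem 1.** *Fix $F_0$ of total mass less than one.*

1. *For every $\varepsilon>0$ there is a rule such that, for every $F\in\mathcal F$,*
$$\limsup_{l\to\infty}R(\hat\varphi_l)\le R^*+\Delta+\varepsilon\quad\text{almost surely.}$$
2. *Let $0\le\beta<\Delta$. If a rule is $\beta$-consistent at every elementary $F\in\mathcal F_\infty$, then $\limsup_l\mathbf P\{R(\hat\varphi_l)=\infty\}=1$ for some $F\in\mathcal F_\infty$. With $\mathcal F_{\rm fin}$ in place of $\mathcal F_\infty$, the risk tends to infinity in probability along a subsequence.*

*Hence, on each of $\mathcal F$, $\mathcal F_\infty$ and $\mathcal F_{\rm fin}$, the infimum of the $\beta\ge0$ for which some rule is $\beta$-consistent throughout the family equals $\max(\Delta,0)$.*

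*Proof.* Let $\Lambda_a=\{\alpha:e(\alpha)\le a\}$.

For statement 1, take $\eta\le\varepsilon/6$. On $D_0$ use the Bayes classifier, which $F_0$ determines. On $D_1$ use the rule of Lemma 4 with $\Lambda_{a,M}=\Lambda_a$ and

$$t_n=\min_a\big(c_n(\Lambda_a)+a\big)+\Delta+4\eta .$$

Each $\alpha$ belongs to some $\Lambda_a$ with $a\le e(\alpha)+\eta$. By Lemma 2 and (2),

$$t_n\to t=\min_a\big(c(\Lambda_a)+a\big)+\Delta+4\eta\le R^*-R_0^*+\Delta+5\eta .$$

For the minimizing $a$, (3) gives $\sup_{\Lambda_a}\nu'_M(H_\alpha)\le a+\Delta+\eta$ for all large $M$. This yields (5). Lemma 4 and (1) now give $\limsup_lR(\hat\varphi_l)\le R^*+\Delta+6\eta$.

For statement 2, take $\eta<\Delta-\beta$. For each nonempty $\Lambda_a$ apply Lemma 1 with $G_\alpha=H_\alpha\times\{-1\}\times\{1\}$ and $v=\mathbf 1\{x\in D_1,\ y=-1\}$. We obtain a set $A_a\subset D_1$ with two properties:

- $\sup_{\Lambda_a}\nu_l(H_\alpha)\to\nu(A_a)$ almost surely;
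- for every $m$, $\nu^m$-almost every tuple from $A_a$ lies in a single $H_\alpha$ with $\alpha\in\Lambda_a$.

The first property gives $\Delta\le\max_a(\nu(A_a)-a+\eta)$. We can therefore fix $a$ with $\nu(A_a)>a+\beta$. Put $\theta=(a+\beta)/\nu(A_a)<1$, and let $\xi_1,\xi_2,\dots$ be i.i.d. from the normalized restriction of $\nu$ to $A_a$, independently of the rule.

Call a finite set $S$ *good* if, for every $m$, almost surely $S\cup\{\xi_1,\dots,\xi_m\}\subset H_\alpha$ for some $\alpha\in\Lambda_a$. The empty set is good. By Fubini's theorem, if $S$ is good, then $S\cup\{\xi_1,\dots,\xi_N\}$ is almost surely good. Let $\mathcal S$ consist of the nonempty good sets.

If $F$ is elementary with support $S\in\mathcal S$, then $R^*\le R_0^*+a$ by (2). By $\beta$-consistency and (1), $\nu(\hat H_l)\le a+\beta$ with probability tending to one. Hence

$$\mathbf E_\xi\,\mathbf P_F\{\xi_1,\dots,\xi_N\in\hat H_l\}\le\theta^N+o(1).$$

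Choose $N$ with $\theta^N<\delta/2$. For every large $l$, a set of outcomes $\xi$ of positive probability makes the inner probability smaller than $\delta$. One of them gives a good set $S'=S\cup\{\xi_1,\dots,\xi_N\}$, so Lemma 5 applies. □

When $w=\infty$ on $C$, finite risk means that protected errors have probability zero. The rule of statement 1 therefore almost surely reaches a sample size after which all its classifiers have this property.

## 4 A rule that needs only the training set

The preceding rule uses $F_0$, which is seldom available. It can be replaced by examples, with $\Delta_s$ taking the place of $\Delta$.

**Theorem 2.** *For every $\varepsilon>0$ there is a rule, depending only on $\Gamma$, $C$ and $\varepsilon$, such that for every $F$*

$$\limsup_{l\to\infty}R(\hat\varphi_l)\le R^*+\Delta_s+\varepsilon\quad\text{almost surely.}$$

*Proof.* Take $\eta\le\varepsilon/6$. On $D_0$ apply a strongly universally consistent rule, such as the histogram rule [14, Ch. 9], to the examples that fall there. Then $R_0(\hat\varphi_l)\to R_0^*$ almost surely. On $D_1$ use the rule of Lemma 4 with

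$$\Lambda_{a,M}=\{\alpha:\nu''_M(H_\alpha)\le a\},$$

$$t_n=\inf_\alpha\big(\nu_n(H_\alpha)+\pi_n(H_\alpha^c)\big)+\sup_\alpha\big(\nu'_n(H_\alpha)-\nu''_n(H_\alpha)\big)+5\eta .$$

Apply Lemma 1 with $v=w\mathbf 1\{x\in D_1\}$ and $G_\alpha=\{z:x\in D_1,\ \varphi(x,\alpha)=y\}$. The first term of $t_n$ tends to $r=\int_{Z\setminus A}v\,dF$ for an almost covered set $A$. The strong law for each fixed $\alpha$ and (1) give $r\le R^*-R_0^*\le1$. Thus $t_n\to t=r+\Delta_s+5\eta$.

Write $r=r^-+r^+$, splitting the integral according to the label. Choose a grid point $a$ with $r^-<a\le r^-+\eta$. Almost surely, for every $n$ and $M$, some $G_\alpha$ contains all those of $z_1,\dots,z_n,z''_1,\dots,z''_M$ that lie in $A$. For this $\alpha$,

$$\nu''_M(H_\alpha)\le\frac1M\sum_{i\le M}v(z_i'')\mathbf 1\{z_i''\notin A,\ y_i''=-1\},\qquad
\pi_n(H_\alpha^c)\le\frac1n\sum_{i\le n}v(z_i)\mathbf 1\{z_i\notin A,\ y_i=+1\}.$$

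The first bound does not depend on $n$ and tends to $r^-<a$. The second tends to $r^+$. So for all large $M$, the set $\Lambda_{a,M}$ is nonempty and $c(\Lambda_{a,M})\le r^+$. For large $M$ we also have

$$\sup_{\Lambda_{a,M}}\nu'_M(H_\alpha)\le a+\sup_\alpha\big(\nu'_M(H_\alpha)-\nu''_M(H_\alpha)\big)\le r^-+\Delta_s+2\eta .$$

Adding these estimates gives (5). Lemma 4 and (1) conclude the proof. □

Call $\{H_\alpha\}$ *separable* if its indicator functions have a countable subfamily that is dense for pointwise convergence. Call it *universally Glivenko–Cantelli* if its empirical frequencies converge uniformly, almost surely, under every distribution on $D_1$.

**Corollary 1.** *If $\{H_\alpha\}$ is universally Glivenko–Cantelli, in particular if $\Gamma$ has finite VC dimension, then for every $\beta>0$ some rule is $\beta$-consistent at every $F$. If $\{H_\alpha\}$ is separable and not universally Glivenko–Cantelli, then no rule is $\beta$-consistent at every $F$ with $w=\infty$ on $C$, for any $\beta<1$.*

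*Proof.* In the first case $\Delta_s=0$ for every $F$, and Theorem 2 applies.

In the second case, van Handel [15, Theorem 1.3 and Section 3.1] shows that for every $p\in(0,1)$ there are a probability measure $\mu$ on $D_1$ and an infinite sequence of sets $H_{\alpha_k}$ that are independent under $\mu$, each with measure $p$. Put no mass on $D_0$ and let $\nu=(1-p)\mu$. Almost every finite sample from $\mu$ lies in some $H_{\alpha_k}$, so $\Delta\ge(1-p)^2$. For small $p$ this exceeds $\beta$, and Theorem 1 applies. □

## 5 Three restrictions that cannot be removed

The rules above depend on $\varepsilon$ and leave the class $\Gamma$, and the first one knows $F_0$. Each feature is necessary. In the following examples $D=D_1$ and $w=\infty$ on $C$.

**Proposition 1.**

1. *There are a class of VC dimension one and an $F_0$ for which no rule is $\beta$-consistent on $\mathcal F_\infty$ for all $\beta>0$ simultaneously.*
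2. *There are a class of VC dimension one and an $F_0$ for which no rule with values in $\Gamma$, and hence no version of ERM, is $\beta$-consistent on $\mathcal F_\infty$ with $\beta<1/2$.*
3. *There are a class and distributions $F_\alpha$, each with $R^*=\Delta=0$ and $\Delta_s\le1/2$, such that every rule has, for some $\alpha$, risk at least $1/2$ almost surely for every $l$.*

*Proof.* For statement 1, let $D=[0,1]$ and $H_\alpha=[0,\alpha]$, and let $\nu$ be half of Lebesgue measure. Let $\mathcal S$ consist of the nonempty finite subsets of $[0,1)$. An elementary distribution with support $S\in\mathcal S$ has $R^*=s/2$, where $s=\max S$. Consistency with $\beta=(1-s)/4$ makes the length of $\hat H_l$ at most $(1+s)/2<1$, with probability tending to one. Adding many uniform points to $S$, as in Theorem 1, verifies the hypothesis of Lemma 5.

For statement 2, let $D=\{0,1,2,\dots\}$, $H_0=D$, and $H_k=D\setminus\{0,k\}$ for $k\ge1$. Let $\nu$ be a mass $1/2$ at $0$, and let $\mathcal S$ consist of the nonempty finite sets of positive integers. Elementary distributions with these supports have $R^*=0$. For large $l$, a $\beta$-consistent rule thus chooses an index $k\ge1$ with probability greater than $1-\delta/2$. Take $N$ so that $k>N$ has probability less than $\delta/2$. Lemma 5 applies with $S'=S\cup\{1,\dots,N\}$.

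For statement 3, let $D=[0,1]\times[0,3]$. For $\alpha\in[0,1]^{\mathbb N}$ put $f_\alpha(u)=\sum_{k\ge0}\alpha_ku^k/k!$, and let $H_\alpha$ be the complement of the graph of $f_\alpha$. Add $D$ to the class. Under $F_\alpha$ the labels are equally likely. Protected inputs are uniform on $D$, and the others are $(u,f_\alpha(u))$ with $u$ uniform.

Then $R^*=0$ and $\Delta_s\le\nu(D)=1/2$. Distinct graphs meet in finitely many points, so every set of the class other than $H_\alpha$ has $\nu$-measure $1/2$. Hence $\Delta=0$.

Draw the $\alpha_k$ independently and uniformly. Then draw $l$ examples and one further input $x_0$ from $2\nu$. Given the labels, the abscissae and all $\alpha_k$ with $k>l$, the ordinates of the points drawn on the graph are a surjective affine function of $\alpha_0,\dots,\alpha_l$, by Vandermonde's determinant. So, given the labels, the law of $(x_0,x_1,\dots,x_l)$ is absolutely continuous on $D^{l+1}$.

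By Fubini's theorem, the event that $\hat H_l^c$ has area zero and contains $x_0$ therefore has probability zero. Thus for almost every $\alpha$, almost surely for every $l$, either $\hat H_l^c$ has positive area and the risk is infinite, or $\nu(\hat H_l)=1/2$. □

The last example also shows that the bound of Theorem 2 can be attained. For nonseparable classes we do not characterize when a rule with no knowledge of $F_0$ can reach every positive excess risk.
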